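# Polynomial-factor inapproximability of linear programs with probabilistic constraints under the exponential time hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract** Linear programs with a joint probabilistic constraint and a finitely distributed right-hand side are NP-hard, yet strong formulations often solve them without branching. We ask whether any efficiently computable bound is always reasonably tight. Assuming the exponential time hypothesis, we show that no polynomial-time algorithm approximates the optimal value within a factor $s^\gamma$, where $s$ is the input length and $\gamma>0$ is an absolute constant. The result holds at every fixed rational risk level, which must be met exactly. It holds already for minimizing the common capacity of the suppliers in a probabilistic transportation problem with equally likely scenarios and boundedly many unit demands per scenario. A factor $s$ is easy to achieve for this problem. The proof constructs a probabilistically checkable proof for 3SAT that has subexponential size, a constant number of adaptive queries, and error polynomially small in both its length and its alphabet size.

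**Keywords** Stochastic programming · Probabilistic constraints · Chance constraints · Hardness of approximation · Probabilistically checkable proofs

**Mathematics Subject Classification** 90C15 · 90C60 · 68Q17

## 1 Introduction

We study the probabilistically constrained linear program

$$\min\{cx : x\in X,\ P\{Tx\ge \xi\}\ge 1-\epsilon\}, \tag{1}$$

in which $X$ is a polyhedron, $T$ is deterministic, and the distribution of $\xi$ is given by a list of $n$ scenarios.

Luedtke, Ahmed and Nemhauser [1] proved that (1) is NP-hard and derived strong formulations from its individual rows. On probabilistic transportation problems with small $\epsilon$ their root bounds were usually exact. The bounds deteriorated for larger $\epsilon$, and they proposed studying several rows at once. Many further inequalities have since been found [2–5]. This raises the question of how strong a relaxation can be if it must be solvable in polynomial time.

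We consider this question for a simple version of their test problem. The customers are partitioned into sets $D_i$, $i\in I$, and supplier $i$ serves $D_i$. We seek the smallest common supplier capacity:

$$\text{(PT)}\quad \min\Big\{t : v\ge 0,\ \ \sum_{j\in D_i}v_j\le t\ \ (i\in I),\ \ P\{v\ge\xi\}\ge 1-\epsilon\Big\}.$$

With one supplier, this is the special case shown to be NP-hard in [1, Theorem 1]. Problem PT is always feasible, so its difficulty lies entirely in the objective. We write $s$ for the input length.

Our main result is that PT cannot be approximated in polynomial time within $s^\gamma$, for an absolute constant $\gamma>0$, unless the exponential time hypothesis (ETH) fails. The number of suppliers is part of the input. In particular, under ETH, every relaxation solvable in polynomial time has a polynomially large gap on some instances, however many rows its inequalities combine. ETH asserts that 3SAT requires exponential time. By the sparsification lemma [6], it excludes $2^{o(N)}$-time algorithms for formulas of *size* $N$, meaning those with at most $N$ variables and $N$ clauses.

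Approximation algorithms for covering versions of (1) appear in [7,8]. To our knowledge, all earlier lower bounds for PT from standard worst-case assumptions are of order $s^{o(1)}$. Manurangsi's results on dense subgraphs [9] apply with one supplier. They exclude a ratio $s^{1/(\log\log s)^{O(1)}}$ under ETH, and every ratio $s^{o(1)}$ under the stronger Gap-ETH. Polynomial lower bounds were known under an average-case conjecture [10]. The proof system of [11], combined with the reduction in Sect. 2, gives NP-hardness within $2^{(\log s)^{1-\delta}}$ for every $\delta>0$.

To obtain a polynomial factor from that reduction, we need a probabilistically checkable proof with boundedly many queries and polynomially small error. The existence of such proofs of polynomial size is the strongest case of the sliding scale conjecture [12]. The closest results we know use $(\log\log s)^{O(1)}$ queries [13], or have error polynomially small in the proof length but not in the alphabet size [14]. We construct such proofs of size $2^{o(N)}$, which suffices under ETH. Our queries are adaptive. This costs nothing in PT, because a scenario can record an entire exchange of questions and answers.

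The main new device is a *sorting test*. A long list of small polynomials is too large to read, but the sorted list is determined by a short table of multiplicities. The verifier reads this table and accesses the sorting permutation only through its action on a few vectors.

Several ingredients come from earlier work:

- Multiplicities and a permutation are used to encode an assignment in the exact lower bounds of [15].
- Testing sums and products comes from the long code test [16]. We analyze the sum test as in [17], using the polynomial Freiman–Ruzsa theorem [18].
- Running one proof of proximity on many inputs in parallel follows [19].
- Our gluing argument is an entropy version of arguments in [20–22].

Section 2 states the results and derives them from the existence of the verifier. Section 3 constructs the verifier. Section 4 analyzes the sorting test, and Sect. 5 completes the soundness proof. Section 6 discusses limitations.

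## 2 The hardness result

Logarithms are to base 2, and $N$ is assumed large throughout.

**Theorem 1** *There are absolute constants $k$ and $\gamma\in(0,1)$ with the following property. Fix a rational $\epsilon\in(0,1)$ and assume ETH. Then no polynomial-time algorithm distinguishes instances of PT with optimal value at most $1$ from instances with optimal value greater than $s^\gamma$. This holds even if the scenarios are equally likely and each is a 0/1 vector with at most $k$ ones.*

A polynomial upper bound is immediate. Let $\theta$ be the least number such that the scenarios which individually need capacity at most $\theta$ have total probability at least $1-\epsilon$. The optimal value is at least $\theta$, and capacity $n\theta$ serves all these scenarios together. Under ETH, the best polynomial-time ratio for PT therefore lies between $s^\gamma$ and $s$.

A *proof* is a table that assigns an entry to every address. A *verifier* draws a random string, reads some entries, and accepts or rejects. It is *adaptive* if an address may depend on the entries already read. The next theorem is unconditional.

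**Theorem 2** *There are a constant $\beta>0$ and a polynomial-time adaptive verifier for 3SAT with the following properties. On a formula of size $N$, it computes a number $\ell=\Theta(N\log\log N/\log N)$, uses $O(\ell)$ random bits, and makes $O(1)$ queries to a proof whose addresses and entries have $O(\ell)$ bits. If the formula is satisfiable, some proof is always accepted. Otherwise every proof is accepted with probability at most $2^{-\beta\ell}$.*

*Proof of Theorem 1 from Theorem 2* Let the verifier read one additional address, holding $\ell$ bits, and ignore the answer. Let $k$ bound the resulting number of queries, and let $W$ be the number of random strings. A *transcript* consists of a random string and the answers that some proof gives on that string.

Create a supplier $i$ for each address, and a customer in $D_i$ for each possible entry at that address. For every accepting transcript, create a scenario with unit demand at the customers recorded in the transcript. Let $n'$ be the number of these scenarios.

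A satisfiable formula has $n'\ge 2^\ell W$, because of the ignored query. We may therefore assume this inequality. Put $p=n'-W$ and $n=\lceil p/\epsilon\rceil$. Then $n\ge n'$ and $\lfloor\epsilon n\rfloor=p$. Add $n-n'$ scenarios with zero demand, and give every scenario probability $1/n$. The probabilistic constraint now says that at least $W$ transcript scenarios are served.

If the formula is satisfiable, take a proof that is always accepted. Let each supplier ship one unit to the customer named by its entry. This serves $W$ transcripts with capacity $1$.

Suppose the formula is unsatisfiable and $(v,t)$ is feasible. Each supplier has at most $t$ customers with $v_j\ge1$. Form a random proof by choosing one of them uniformly and independently at each address, using an arbitrary entry if there is none. Each served transcript agrees with this proof with probability at least $t^{-k}$. No proof agrees with more than $W2^{-\beta\ell}$ accepting transcripts. Hence $Wt^{-k}\le W2^{-\beta\ell}$, so $t\ge 2^{\beta\ell/k}$.

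The instance is constructed in time $2^{O(\ell)}$, and $s\le 2^{C_1\ell}$ for an absolute constant $C_1$. Take $0<\gamma<\min\{1,\beta/(kC_1)\}$. An algorithm as in the theorem would decide satisfiability in time $2^{O(\ell)}=2^{o(N)}$. □

The model tested in [1] has given capacities and a cost for every supplier–customer pair. The result extends to that model.

**Corollary 1** *There is a constant $\gamma'>0$ such that, under ETH and for each fixed rational $\epsilon\in(0,1)$, the following task cannot be done in polynomial time. Given a feasible probabilistic transportation problem of length $s'$, find shipments that satisfy the probabilistic constraint and exceed neither the optimal cost nor any capacity by more than a factor $(s')^{\gamma'}$.*

*Proof* Take an instance from Theorem 1. Give each supplier capacity $1$, unit cost $1$ to its own customers, and unit cost $2s|I|$ to all others. Since $s'\le s^{O(1)}$, we can choose $\gamma'$ so that $\alpha:=(s')^{\gamma'}\le s^\gamma/2$.

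If PT has value at most $1$, the new problem has optimal cost at most $|I|$. A plan of cost at most $\alpha|I|$ sends at most $1/2$ in total along the expensive arcs. If it also uses capacity at most $\alpha$, doubling its other shipments gives a solution of PT of value at most $s^\gamma$. Checking the algorithm's output therefore distinguishes the two cases. □

The transcripts also give a result on constraint satisfaction.

**Corollary 2** *There are constants $k$ and $\gamma>0$ such that, under ETH, the maximum number of simultaneously satisfiable constraints of arity at most $k$ cannot be approximated in polynomial time within $s^\gamma$. Here the domain and the satisfying tuples are listed explicitly in an input of length $s$.*

*Proof* Use the addresses as variables and the accepting transcripts as constraints, each with one satisfying tuple. The optimum is either $W$ or at most $W2^{-\beta\ell}$. □

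## 3 The verifier

We first pack the formula into $o(N)$ cells of polylogarithmic size. We then test all cells at once, using $O(\log\log N)$ bits per cell.

### 3.1 Grouping the variables into cells

A *cell system* has $2M$ cells, each containing $B$ entries from an alphabet $\Sigma$. Its edges are the union of several perfect matchings on the cells. Each edge $uv$ has a list of forbidden tuples $(i,j,\sigma,\tau)$. An assignment *violates* the edge if, for one of these tuples, entry $i$ of $u$ is $\sigma$ and entry $j$ of $v$ is $\tau$.

We use three known results.

- *Assignment testers* [23, Sect. 9], based on [24]. A Boolean circuit of size $S$ can be converted in polynomial time into $S(\log S)^{O(1)}$ constraints, each on two variables over a fixed alphabet $\Sigma\supseteq\{0,1\}$. The variables include the circuit's inputs. Every accepted input extends to a solution. Every extension of an input at relative distance at least $\delta$ from all accepted inputs violates an $\Omega(\delta)$ fraction of the constraints.
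- *Degree reduction* [23, Sect. 4]. In a system of binary constraints over any alphabet, give every occurrence of a variable its own copy, and join the copies by equality constraints along a bounded-degree expander. This preserves satisfiability and reduces the minimum fraction of violated constraints by at most a constant factor.
- *Codes* [25]. There are polynomial-time constructible systematic binary codes with constant rate, constant relative distance and encoding circuits of linear size.

**Lemma 1** *There are constants $C\in\mathbb N$ and $\mu>0$ such that a formula of size $N$ can be converted in polynomial time into a cell system with a fixed alphabet, $O(1)$ matchings, $B\le(\log N)^C$, and $N/(2\log N)\le M\le N/\log N$. If the formula is satisfiable, some assignment violates no edge. Otherwise every assignment violates at least $\mu M$ edges.*

*Proof* Let $R=\lceil(\log N)^{C'}\rceil$. Split the variables into $R$ groups of size at most $\lceil N/R\rceil$, and split the clauses in the same way. For $\alpha=(i_1,i_2,i_3,i_4)\in[R]^4$, let $\varphi_\alpha$ list the clauses in group $i_4$ whose three variables lie in groups $i_1,i_2,i_3$, respectively. Variables are named by their positions within their groups. Pad these lists and the assignments of individual groups to a common length $O((N/R)\log N)$. Let Enc be a code as above, of relative distance $\delta$.

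Consider a circuit that takes four words. It checks that they are codewords and that the first three messages satisfy the clauses listed in the fourth, reading the $j$th variable of each clause from the $j$th message. The circuit does not depend on $\alpha$. With sorting networks for the lookups, its size is $(N/R)(\log N)^{O(1)}$. For a large constant $C'$, its assignment tester $\Psi$ has at most $N/\log N$ constraints.

Create a cell with $R$ entries for each codeword position. Create a cell with $R^4$ entries for each variable of $\Psi$ outside the first three words. Pad all cells to the same size. Define copy $\alpha$ of $\Psi$ as follows:

- For $j\le3$, bit $t$ of word $j$ is entry $i_j$ of cell $t$.
- The fourth word is the constant $\mathrm{Enc}(\varphi_\alpha)$, so its cells are only placeholders.
- Each auxiliary variable is entry $\alpha$ of its cell.

Each constraint of $\Psi$ gives one edge. This edge requires that all $R^4$ copies of the constraint hold, and that the entries it uses as input bits be Boolean. A satisfying assignment of the formula yields an assignment that violates no edge.

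Suppose the formula is unsatisfiable, and fix any assignment of the cells. Replacing non-Boolean input entries by $0$ creates no new violated edge. Decode the word of each variable group to a nearest codeword. The decoded assignment falsifies a clause in some $\varphi_\alpha$. The input to copy $\alpha$ is then at relative distance at least $\delta/8$ from every accepted input. This copy alone violates a constant fraction of the edges.

Now apply degree reduction, treating each cell as one variable. Equality of two cells can be expressed by forbidden tuples. After trivial loops are deleted, we have a loopless graph of bounded degree on an even number of cells, at most $2N/\log N$. Partition its edges into $O(1)$ matchings and complete each with unconstrained edges. Finally, take disjoint copies to bring $M$ into the required range. □

### 3.2 The identity test

Let $h=\lceil(\log N)^{1/4}\rceil$, and let $F$ be a field of size $q=2^b$ with $h^4\le q<2h^4$. Put

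$$c=4C,\qquad e=|\Sigma|h,\qquad \ell=Mb.$$

Regard $\Sigma$ as a subset of $F$, choose $K\subseteq F$ of size $h$, and index the entries of each cell by $K^c$. A polynomial has *low degree* if its degree in each variable is at most $e$. The parameters ensure two facts.

(F1) A nonzero polynomial of total degree $O(e)$ vanishes on at most a fraction $q^{-1/2}$ of its domain. This is the Schwartz–Zippel bound.

(F2) There are $q^{(e+1)^3}=N^{o(1)}$ low-degree polynomials in three variables. A multiset of $M$ such polynomials can therefore be specified by its multiplicities in at most $\ell$ bits.

Write $X=(X',X'')$ for $2c$ variables split into two halves. For an edge $\kappa=uv$ and $\sigma,\tau\in\Sigma$, let $\chi_{\kappa\sigma\tau}$ have degree less than $h$ in each variable. On $K^{2c}$, let it equal $1$ at $(i,j)$ if $(i,j,\sigma,\tau)$ is forbidden, and $0$ otherwise. Put $\zeta(Y)=\prod_{i\in K}(Y-i)$, and consider the identities

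$$\chi_{\kappa\sigma\tau}(X)\prod_{\sigma'\in\Sigma\setminus\{\sigma\}}\big(g_u(X')-\sigma'\big)\prod_{\tau'\in\Sigma\setminus\{\tau\}}\big(g_v(X'')-\tau'\big)=\sum_{j=1}^{2c}\zeta(X_j)\,g_{\kappa\sigma\tau j}(X). \tag{2}$$

Suppose an assignment violates no edge. Let $g_u$ interpolate the entries of $u$, with degree less than $h$ in each variable. The left side of (2) then has low degree and vanishes on $K^{2c}$. Dividing successively by the $\zeta(X_j)$ gives low-degree polynomials $g_{\kappa\sigma\tau j}$ that satisfy (2).

Conversely, any polynomials $g_u$ define an assignment: entry $i$ of $u$ is $g_u(i)$ if this lies in $\Sigma$, and is arbitrary otherwise. If a forbidden tuple $(i,j,\sigma,\tau)$ occurs, the left side of (2) is nonzero at $(i,j)$ and the right side is zero. Thus an edge whose identities all hold is not violated.

An *oracle of arity $a$* is a table $w:(F^a)^M\to F^M$. It is intended to evaluate a list of $M$ low-degree polynomials, one in each *position*, so that $w(z)_u=g_u(z_u)$. The proof contains two oracles of arity $c$, whose positions are the first and last $M$ cells. For each matching and each $\sigma,\tau,j$, it also contains an oracle of arity $2c$ for the polynomials $g_{\kappa\sigma\tau j}$. The positions of that oracle are the edges of the matching.

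The verifier draws an independent uniform point of $F^c$ for each cell, and assigns to each edge the pair of points at its ends. It queries every oracle at the resulting address and checks all the identities (2) at these points, using the answers as the values of the polynomials. The address of each oracle is uniformly distributed.

### 3.3 The sorting test

The verifier performs the following test for every oracle $w$, of arity $a$, and every three-element set $J\subseteq[a]$. Let $z$ be the address already chosen for $w$. We write $z^J$ for the coordinates in $J$ at all positions, and $z^{-J}$ for the remaining coordinates.

Put $\nu=4\ell$. A vector in $\mathbb F_2^\nu$ consists of $M$ *blocks* of $4b$ bits. We identify each block with an element of $F^4$ by a fixed $\mathbb F_2$-linear bijection. Let $\bar z$ be the vector whose block $u$ is $(z^J_u,w(z)_u)$. The bitwise product of vectors is denoted by $\circ$.

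By a theorem of Kassabov [26], the symmetric groups have generating sets of bounded size whose Cayley graphs have a uniform spectral gap. Let $\mathcal L$ be such a set for $\mathrm{Sym}(4b)$. It can be found by exhaustive search, since $(4b)!=N^{o(1)}$. For every action of this group on a finite set, and every subset $\Gamma$, the spectral gap applied to the indicator of $\Gamma$ gives

$$\sum_{\text{orbits }\mathcal O}|\Gamma\cap \mathcal O|\Big(1-\frac{|\Gamma\cap \mathcal O|}{|\mathcal O|}\Big)=O\Big(\sum_{L\in\mathcal L}|L\Gamma\setminus\Gamma|\Big). \tag{3}$$

We let each $L$ act on $\mathbb F_2^\nu$ by permuting the bits within every block in the same way.

For each value of $z^{-J}$, the proof contains two tables $f,f^-:\mathbb F_2^\nu\to\mathbb F_2^\nu$ and one entry describing a multiset of $M$ low-degree polynomials in three variables. The verifier reads this entry, rejecting if it is malformed, and lists the multiset in a fixed order as $\hat g_1,\dots,\hat g_M$. It then draws fresh independent uniform vectors $r,x,y\in\mathbb F_2^\nu$ and checks:

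(T1) $f(r+d)=f(r)+f(d)$ for each $d\in\{x,\ y,\ x\circ y,\ \bar z\}\cup\{Lx:L\in\mathcal L\}$.

(T2) $f(x\circ y)=f(x)\circ f(y)$, and $f(Lx)=Lf(x)$ for each $L\in\mathcal L$.

(T3) $f^-(f(x))=x$.

(T4) For each $p\in[M]$, block $p$ of $f(\bar z)$ has the form $(\omega,\hat g_p(\omega))$ with $\omega\in F^3$.

This completes the verifier. It runs in polynomial time and has the query and length bounds stated in Theorem 2.

For a satisfiable formula, use the polynomials of Sect. 3.2. Substituting $z^{-J}$ leaves a polynomial in three variables at each position. Record their multiset, let $f$ be a permutation of blocks that sorts them, and let $f^-$ be its inverse. All tests then pass.

*Example 1* Suppose $M=3$ and the restricted polynomials are $(g',g,g')$, where $g$ precedes $g'$ in the fixed order. The verifier learns only the sorted list $(g,g',g')$. The table $f$ exchanges the first two blocks, and (T4) checks each value against its polynomial without revealing which position the polynomial came from. □

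## 4 Analysis of the sorting test

In this section $\Delta\ge1$, implied constants are absolute, and linear algebra is over $\mathbb F_2$.

### 4.1 Almost multiplicative matrices

The first lemma is the known comparison of analytic rank and slice rank [27,28]. We include an elementary proof, along the lines of [29].

**Lemma 2** *Let $\psi:\mathbb F_2^\nu\times\mathbb F_2^\nu\to\mathbb F_2^\nu$ be bilinear and vanish on at least a fraction $2^{-\Delta}$ of all pairs. Then there are subspaces $U$ and $\Lambda$ of codimension $O(\Delta)$ such that $\lambda\cdot\psi(x,y)=0$ for all $x,y\in U$ and $\lambda\in\Lambda$.*

*Proof* Let $r_1(x)$ and $r_2(y)$ be the ranks of $\psi(x,\cdot)$ and $\psi(\cdot,y)$. Choose $(x,y)$ uniformly among the zeros of $\psi$. Each $x$ occurs in $2^{\nu-r_1(x)}$ zeros, so $\mathbb E\,2^{r_1(x)}\le2^\Delta$. Hence $\mathbb E\,r_1(x)\le\Delta$, and likewise $\mathbb E\,r_2(y)\le\Delta$.

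It follows that, for some $x_0$, the space $Y=\ker\psi(x_0,\cdot)$ has codimension at most $2\Delta$ and the average of $r_2$ on $Y$ is at most $2\Delta$. Writing $y=y'+(y+y')$ with $y'$ uniform in $Y$ shows that $r_2(y)\le4\Delta$ for every $y\in Y$.

Consider any linear space of matrices with maximum rank $\rho$, attained at $B_0$. Choose bases in which $B_0=\mathrm{diag}(I_\rho,0)$. Let $B_1$ be another member, whose lower right block has rank $\rho'$. Take an invertible submatrix of that block of order $\rho'$, and let $S$ be the corresponding Schur complement in the upper left block. Then

$$2\rho\ge\operatorname{rank}B_1+\operatorname{rank}(B_0+B_1)\ge2\rho'+\operatorname{rank}S+\operatorname{rank}(I_\rho+S)\ge2\rho'+\rho.$$

Restricting to $\ker B_0$ and taking the quotient by $\operatorname{im}B_0$ therefore costs $\rho$ dimensions on each side and leaves maximum rank at most $\rho/2$.

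Apply this step repeatedly to the maps $\psi(\cdot,y)$, $y\in Y$. We obtain a subspace $Y'$ of codimension at most $8\Delta$ that all these maps send into one subspace of dimension at most $8\Delta$. Let $\Lambda$ be the annihilator of the latter, and put $U=Y\cap Y'$. □

**Lemma 3** *Let $A$ be a $\nu\times\nu$ matrix such that*

1. *$\operatorname{rank}A\ge\nu-\Delta$;*
2. *$A(x\circ y)=Ax\circ Ay$ for at least a fraction $2^{-\Delta}$ of all pairs $(x,y)$;*
3. *$\operatorname{rank}(AL-LA)\le\Delta$ for every $L\in\mathcal L$.*

*Then $\operatorname{rank}(A-P)=O(\Delta)$ for some matrix $P$ that permutes whole blocks.*

*Proof* We first approximate $A$ by a permutation of bits. Apply Lemma 2 to $\psi(x,y)=Ax\circ Ay-A(x\circ y)$. Let $\alpha_p$ be row $p$ of $A$ and let $\eta_j$ be coordinate $j$, both regarded as functionals on $U$. For $\lambda\in\Lambda$ and $x,y\in U$,

$$\sum_p\lambda_p\,\alpha_p(x)\alpha_p(y)=\sum_j(A^{\mathsf T}\lambda)_j\,\eta_j(x)\eta_j(y). \tag{4}$$

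Choose index sets $S_1,S_2$ of size $\nu-O(\Delta)$ such that $(\alpha_p)_{p\in S_1}$ and $(\eta_j)_{j\in S_2}$ are each linearly independent. Shrink $\Lambda$ by requiring $\operatorname{supp}\lambda\subseteq S_1$ and $\operatorname{supp}A^{\mathsf T}\lambda\subseteq S_2$. Its codimension remains $O(\Delta)$. Regard both sides of (4) as functionals of $y$, and let $x$ range over $U$. Independence gives

$$\operatorname{span}\{\alpha_p:p\in\operatorname{supp}\lambda\}=\operatorname{span}\{\eta_j:j\in\operatorname{supp}A^{\mathsf T}\lambda\}. \tag{5}$$

Let $S_0\subseteq S_1$ be the pivot set of a reduced echelon basis of $\Lambda$. Then $|S_0|=\nu-O(\Delta)$, and $V=\operatorname{span}\{\alpha_p:p\in S_1\setminus S_0\}$ has dimension $O(\Delta)$.

For $p\in S_0$, apply (5) to the basis vector with pivot $p$. The left side lies in $\operatorname{span}\{\alpha_p\}+V$ but not in $V$. Hence $\eta_{j(p)}\in\alpha_p+V$ for some index $j(p)$. The map $j$ is injective, because the $\alpha_p$ with $p\in S_0$ are independent modulo $V$.

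Extend $j$ to a permutation and define $(\Pi x)_p=x_{j(p)}$. Apart from $O(\Delta)$ rows, every row of $A-\Pi$ restricts on $U$ to an element of $V$. Thus $\operatorname{rank}(A-\Pi)=O(\Delta)$.

We next show that $\Pi$ nearly respects the blocks. Let $\Gamma=\{(p,j(p)):p\in[\nu]\}$, and let $\mathrm{Sym}(4b)$ act on both members of a pair. The third hypothesis gives $\operatorname{rank}(L\Pi L^{-1}-\Pi)=O(\Delta)$. For a permutation matrix $Q$, the rank of $Q-I$ is $\nu$ minus the number of cycles, which is at least half the number of points moved. Therefore $|L\Gamma\setminus\Gamma|=O(\Delta)$.

By (3), all but $O(\Delta)$ elements of $\Gamma$ lie in orbits of which $\Gamma$ contains more than half. Each ordered pair of blocks gives two orbits. One consists of the $4b$ pairs with equal bit indices, and the other of the $4b(4b-1)$ pairs with different indices. Since $\Gamma$ is the graph of a permutation, it can contain more than half only of an orbit of the first kind, and the pairs of blocks for which it does so form a partial matching. Extend this matching to a block permutation $P$. Then $P$ and $\Pi$ differ in $O(\Delta)$ rows. □

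### 4.2 Recovering polynomials in three variables

For $G,G'\subseteq\mathbb F_2^m$, the *energy* $\mathcal E(G,G')$ is the number of solutions of $g_1+g_1'=g_2+g_2'$ with $g_i\in G$ and $g_i'\in G'$. We use two theorems.

- *Balog–Szemerédi–Gowers* (see [30]). If $\mathcal E(G,G)\ge2^{-\Delta}|G|^3$, then some $G'\subseteq G$ has $|G'|\ge2^{-O(\Delta)}|G|$ and $|G'+G'|\le2^{O(\Delta)}|G'|$.
- *Polynomial Freiman–Ruzsa* [18]. If $|G'+G'|\le2^\Delta|G'|$, then $G'$ is covered by $2^{O(\Delta)}$ cosets of a subspace of size at most $|G'|$.

**Theorem 3** *There is a constant $C_2\ge1$ with the following property. Fix a proof, an oracle $w$ and a triple $J$. Let $E$ be a set of random strings, of density $\rho>0$, on which the sorting test for $(w,J)$ passes. Then there are a subset $E'\subseteq E$ of density at least $(\rho/2)^{C_2}$ and low-degree polynomials $g_1,\dots,g_M$, depending only on $z^{-J}$, such that*

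$$w(z)_u=g_u(z^J_u)\qquad\text{for all }u\in[M]\text{ and all strings in }E'.$$

*Proof* By convexity of $\rho\mapsto(\rho/2)^{C_2}$, it suffices to prove the statement conditionally on each value of $z^{-J}$. Fix this value, and with it $f$, $f^-$ and the $\hat g_p$. Let $\rho$ now denote the conditional density, and put $\Delta=1+\log(1/\rho)$. We shrink $E$ a bounded number of times, keeping its density at least $2^{-O(\Delta)}$.

*Claim 3.1* We can arrange that $f(r)=Ar+\theta$ on $E$, for a fixed matrix $A$ and a fixed vector $\theta$.

*Proof* Call a value of $r$ *popular* if $E$ has conditional density at least $\rho/2$ given that value. Let $G$ be the graph of $f$, and let $G_1$ be its part over the popular values. By (T1) with $d=x$, at least $(\rho/2)2^{2\nu}$ pairs in $G_1\times G$ have their sum in $G$. Two applications of the Cauchy–Schwarz inequality give

$$(\rho/2)^4\,2^{6\nu}\le\mathcal E(G_1,G)^2\le\mathcal E(G_1,G_1)\,\mathcal E(G,G)\le2^{3\nu}\,\mathcal E(G_1,G_1).$$

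The two theorems above now give a subspace $U$ of size at most $2^\nu$, one of whose cosets contains $2^{\nu-O(\Delta)}$ points of $G_1$. These points have distinct first coordinates. The projection of $U$ onto the first coordinate therefore has a kernel of dimension $O(\Delta)$.

Choose a linear map $A$ with $(r,Ar)\in U$ for every $r$ in the image of that projection. On the points just found, $f(r)-Ar$ takes $2^{O(\Delta)}$ values. Some value $\theta$ is thus taken at $2^{\nu-O(\Delta)}$ popular values of $r$. Restrict $E$ to those values. □

*Claim 3.2* We can also arrange that $f(d)-Ad$ is constant on $E$, for each of the vectors $d$ in (T1).

*Proof* Treat these vectors one at a time, and put $\phi=f-A$. On $E$ we have $\phi(r+d)=\theta+\phi(d)$. For a uniform random string, $r+d$ and $d$ are independent. The density $\rho_t$ of $E\cap\{\phi(d)=t\}$ therefore satisfies

$$\rho_t\le P\{\phi(r+d)=\theta+t\}\,P\{\phi(d)=t\}.$$

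By the Cauchy–Schwarz inequality, $\sum_t\sqrt{\rho_t}\le1$. Hence $\max_t\rho_t\ge(\sum_t\rho_t)^2$, and we restrict $E$ to a maximizing $t$. □

We now check the hypotheses of Lemma 3, with $O(\Delta)$ in place of $\Delta$. At least $2^{\nu-O(\Delta)}$ values of $x$ occur in $E$. By (T3), $A$ is injective on these values, so $\operatorname{rank}A\ge\nu-O(\Delta)$. By (T2), $(AL-LA)x$ is constant on them, so $\operatorname{rank}(AL-LA)=O(\Delta)$.

Put $\psi(x,y)=Ax\circ Ay-A(x\circ y)$. The product test shows that

$$\psi(x,y)+A_1x+A_2y=\theta_1$$

for a fraction $2^{-O(\Delta)}$ of all pairs, where $A_1,A_2,\theta_1$ are fixed. A linear system has no more solutions than its homogeneous version. Applying this first in $y$ and then in $x$ shows that $\psi$ vanishes on at least the same fraction of pairs.

Lemma 3 gives a block permutation $P$ for which $(A-P)\bar z$ takes $2^{O(\Delta)}$ values. After one more restriction, $f(\bar z)=P\bar z+\theta_2$ on $E$, with $\theta_2$ fixed. Suppose $P$ sends block $u$ to block $p$, and block $p$ of $\theta_2$ is $(\omega,\omega_0)\in F^3\times F$. Then (T4) gives

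$$w(z)_u=\hat g_p(z^J_u+\omega)-\omega_0.$$

The right side is a fixed low-degree polynomial in $z^J_u$. □

## 5 Soundness of the verifier

Suppose that no constant $\beta>0$ gives the soundness bound of Theorem 2 for all large $N$. Then there is a sequence of unsatisfiable formulas, with $N\to\infty$, and proofs accepted with probability $2^{-o(\ell)}$. All asymptotic notation below refers to this sequence.

Apply Theorem 3 in turn to each of the boundedly many pairs $(w,J)$. We obtain a set of accepted strings, of density $2^{-o(\ell)}$, on which all its conclusions hold. From now on the verifier's string is uniform on this set.

We write $\mathbf H$ for entropy and $\mathbf I$ for mutual information. A random $y\in(F^a)^M$ is *nearly uniform given $Z$* if $\mathbf H(y\mid Z)\ge a\ell-o(\ell)$. By the density bound, every oracle address $z$ is nearly uniform. Consequently $z^J$ is nearly uniform given $z^{J'}$ whenever $J$ and $J'$ are disjoint.

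A property holds at *almost all positions* if the expected number of exceptions is $o(M)$. We will use the standard inequality

$$\mathbf I(Y_1,\dots,Y_t;Y\mid Z)\le\sum_i\mathbf I(Y_i;Y\mid Z), \tag{6}$$

which holds when the $Y_i$ are conditionally independent given $(Y,Z)$.

**Lemma 4** *Let $y\in(F^a)^M$ be nearly uniform given $Z$. Suppose that $Z$ determines sets $S_u\subseteq F^a$ of density at most $q^{-1/2}$. Then $y_u\notin S_u$ at almost all positions.*

*Proof* Let $m_0$ be the expected number of positions with $y_u\in S_u$. Specifying these positions takes at most $M$ bits, and each saves at least $b/2$ bits in the description of $y$. Thus $\mathbf H(y\mid Z)\le M+a\ell-bm_0/2$. Since $\ell=Mb$ and $b\to\infty$, we get $m_0=o(M)$. □

### 5.1 Gluing the polynomials

Fix an oracle $w$ of arity $a$, with address $z$. Call $J\subseteq[a]$ *explained* if there is a random list $g=(g_1,\dots,g_M)$ of low-degree polynomials in the variables $X_j$, $j\in J$, jointly distributed with $z$, such that

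$$\mathbf I(g;z\mid z^{-J})=o(\ell)\qquad\text{and}\qquad g_u(z^J_u)=w(z)_u\ \text{ at almost all positions.}$$

**Theorem 4** *The set $[a]$ is explained.*

*Proof* Sets of size three are explained by Theorem 3. We proceed by induction on $|J|$. There are boundedly many steps, so the error terms remain $o(\ell)$ and $o(M)$.

Let $|J|\ge4$, name four of its elements $1,2,3,4$, and put $Y=z^{-J}$. A *slice in direction $i$* is a pair $(\alpha,g)$, where $\alpha\in F$ is its *base value* and $g$ is a low-degree polynomial in the variables of $J\setminus\{i\}$. Slices $(\alpha,g)$ and $(\alpha',g')$ in different directions $i,j$ are *compatible* if

$$g|_{X_j=\alpha'}=g'|_{X_i=\alpha}.$$

We use the following observation twice.

(∗) If two slices are incompatible, then the slices in a given third direction that are compatible with both have at most $e$ different base values.

Indeed, the difference of the two restrictions is a nonzero low-degree polynomial, and it vanishes identically when any such base value is substituted.

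For $i=1,\dots,4$, let $g^i$ explain $J\setminus\{i\}$. Take these lists to be conditionally independent given $z$. Then $A_i=(z^i,g^i)$ is a list of slices in direction $i$, and

$$\mathbf I(g^i;z\mid z^i,Y)=o(\ell). \tag{7}$$

*Claim 4.1* For $i\ne j$, the lists $A_i$ and $A_j$ are compatible at almost all positions, and $\mathbf I(A_i;A_j\mid Y)=o(\ell)$.

*Proof* By (6), (7) and the chain rule, $\mathbf I(g^i,g^j;z\mid z^i,z^j,Y)=o(\ell)$. Hence $z^{J\setminus\{i,j\}}$ is nearly uniform given $(A_i,A_j,Y)$. At almost all positions, both restricted polynomials take the value $w(z)_u$ at this point. By (F1) and Lemma 4, they are identical at almost all positions.

For the second statement, write

$$\mathbf I(A_i;A_j\mid Y)=\mathbf I(z^i;z^j\mid Y)+\mathbf I(z^i;g^j\mid z^j,Y)+\mathbf I(g^i;A_j\mid z^i,Y).$$

The first term is $o(\ell)$ by near uniformity. The other two are $o(\ell)$ by (7) and conditional independence. □

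Put $Z=(A_4,Y)$. Let $B_1,B_2,B_3$ be conditionally independent given $Z$, with $(B_i,Z)$ distributed as $(A_i,Z)$.

*Claim 4.2* Any two of $B_1,B_2,B_3$ are compatible at almost all positions.

*Proof* By (6) and Claim 4.1, $\mathbf I(B_i,B_j;A_4\mid Y)=o(\ell)$. So $z^4$ is nearly uniform given $(B_i,B_j,Y)$. Both lists are compatible with $A_4$ at almost all positions. At such a position, if they are incompatible with each other, (∗) confines $z^4_u$ to at most $e$ values determined by $B_i$ and $B_j$. Lemma 4 completes the proof. □

*Claim 4.3* There is a list $G(Z)$ of low-degree polynomials in the variables of $J$ such that $G(Z)_u|_{X_1=z^1_u}=g^1_u$ at almost all positions.

*Proof* Fix a value of $Z$ and a position $u$. For $i\le3$, let $\mu_i$ be the conditional distribution of the slice of $A_i$ at $u$. Let $\eta=\eta(Z,u)$ be the least number such that

- independent samples from two different $\mu_i$ are incompatible with probability at most $\eta$;
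- under each $\mu_i$, every set of $e$ base values has probability at most $\eta$.

The mean of $\eta$ over $Z$ and $u$ is $o(1)$. For the first condition this is Claim 4.2. For the second, Claim 4.1 shows that $z^i$ is nearly uniform given $Z$, and we apply Lemma 4 to the $e$ most likely base values.

Suppose $\eta<1/4$. Call a slice in direction 1 or 2 *good* if it is compatible with a sample from $\mu_3$ with probability at least $2/3$. Good slices have probability at least $1-3\eta$ under each of $\mu_1$ and $\mu_2$.

Take one good slice in each of these two directions. A sample from $\mu_3$ is compatible with both with probability at least $1/3>\eta$, so such samples have more than $e$ base values. By (∗), the two good slices are compatible.

Since $1-3\eta>\eta$, there are $e+1$ good slices in direction 2 with distinct base values. Interpolate them in $X_2$ to obtain a low-degree polynomial $G(Z)_u$. For any good slice $(\alpha,g)$ in direction 1, the polynomials $G(Z)_u|_{X_1=\alpha}$ and $g$ agree at $e+1$ values of $X_2$, so they are equal.

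If $\eta\ge1/4$, set $G(Z)_u=0$. In either case the conditional probability of failure is at most $4\eta$. □

The list $G(Z)$ might reveal too much about $z^4$, so we resample it. Draw $A_4'$ from the conditional distribution of $A_4$ given $(A_1,Y)$, independently of everything else, and put $g=G(A_4',Y)$.

The triple $(A_1,A_4',Y)$ has the same distribution as $(A_1,A_4,Y)$. By Claim 4.3, $g$ restricts to $g^1$ at almost all positions, and hence agrees with $w(z)$ at almost all positions. By data processing and Claim 4.1,

$$\mathbf I(g;z\mid Y)\le\mathbf I(A_4';A_1\mid Y)=o(\ell).$$

Thus $J$ is explained. □

### 5.2 Proof of Theorem 2

Completeness and the resource bounds were established in Sect. 3. It remains to contradict the assumption made at the start of this section.

Theorem 4 gives a random list of polynomials for each oracle. Sample these lists independently given the verifier's string, each according to its own address, and let $Z$ be their collection. By (6), the mutual information between $Z$ and the string is $o(\ell)$. For each matching, the vector of points assigned to its edges is therefore nearly uniform given $Z$.

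Substitute the polynomials in $Z$ into (2). They agree with the oracle answers at almost all positions, and the identity test passes. Hence, for each matching and each $\sigma,\tau$, the difference between the two sides of (2) vanishes at the chosen point for almost all edges. This difference is determined by $Z$ and has total degree $O(e)$. By (F1) and Lemma 4, it is the zero polynomial for almost all edges.

There are boundedly many matchings and pairs $\sigma,\tau$. For some value of $Z$, all the identities therefore hold on all but $o(M)$ edges. By Sect. 3.2, the corresponding assignment violates only $o(M)$ edges. This contradicts Lemma 1. □

## 6 Concluding remarks

Under ETH, the best polynomial-time approximation ratio for PT is polynomial in the input length. The strong bounds observed in [1] must therefore depend on properties of the instances, and no efficiently solvable multi-row relaxation can reproduce them in general. Our hard scenarios are highly structured, so the result does not address samples from the normal distributions used in those experiments.

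The requirement that $\epsilon$ be met exactly cannot be relaxed to $2\epsilon$. Doubling an optimal solution of the linear relaxation of the standard formulation of PT serves every scenario whose violation variable is at most $1/2$. By Markov's inequality, this gives risk at most $2\epsilon$ at no more than twice the optimal capacity, as in [8].

Several questions remain open. We have not estimated $\gamma$, and the argument would give a very small value. The reduction uses many suppliers, so it does not cover the one-supplier case of [1, Theorem 1]. Finally, Theorem 2 does not prove the sliding scale conjecture, since its proofs have subexponential size and its queries are adaptive. A version of polynomial size, even with adaptive queries, would allow ETH to be replaced by P ≠ NP in Theorem 1.
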